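# Recoverable Robust Knapsacks: the Price of Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the gain of recovery in the recoverable robust knapsack problem with Γ-scenarios can be pushed without losing reliability. The weights of the $n$ packed items are independent, have their nominal values as means, and stay within their maximum deviations in both directions. Suppose that the ratio between the deviations is $o(\Gamma-k)$, where $k<\Gamma$ items may be removed. Then the worst-case probability that recovery fails is, up to $o(1)$, the normal tail at $\Gamma_k/\sqrt n$. Here $\Gamma_k=\Gamma$ for $k\le\Gamma/2$ and $\Gamma_k=2\sqrt{k(\Gamma-k)}$ for larger $k$. Without a bound on the ratio, $\Gamma-k$ takes the place of $\Gamma_k$ and $n-k$ that of $n$. For $k\ge\Gamma$, no guarantee remains.

## 1 Introduction

An operator who assigns users to an antenna usually knows little more than their average and peak bitrates. A common planning rule reserves enough bandwidth for any Γ users to peak together. The appeal of this rule is that it also protects against traffic outside the scenario set. If $n$ users fluctuate independently, all at the same time, an overload has probability at most $\exp(-\Gamma^2/2n)$ [2, 4].

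Büsing, Koster, and Kutschka [6] add the option of dropping up to $k$ users once the traffic is known. They give a compact formulation of this *recoverable robust knapsack problem* (rrKP). They also measure the *gain of recovery*, which is the additional profit obtained by raising $k$ at fixed Γ. The largest gain they report, 93%, occurs at $k=\Gamma$. Such a comparison leaves open whether the solutions compared are equally reliable.

We answer this question for independent weights of known mean and range, in the worst case over instances and asymptotically in $\Gamma-k$. If the deviations are of comparable size, recovery costs no reliability up to $k=\Gamma/2$. From there on, the protection falls along a quarter circle, and it vanishes at $k=\Gamma$. If the deviations may differ arbitrarily, each removal costs one unit of Γ.

Section 2 reviews earlier work and states the main theorem. Section 3 contains the examples, and Section 4 shows that no instance is worse. In Section 5, we derive the largest gain of recovery that is possible at a given reliability. Section 6 lists what remains open.

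## 2 Failure Probability of a Recoverable Robust Knapsack

For $k=0$, Bertsimas and Sim [4] proved the bound $\exp(-\Gamma^2/2n)$ and a tight binomial bound for symmetric distributions. By Hoeffding's inequality [9], the exponential bound needs only the means and ranges, see [2, Ch. 2]. Bertsimas, den Hertog, and Pauphilet [3] extended such guarantees to convex uncertainty sets and constraints that are concave in the uncertain data. The weight left after recovery is concave. However, the Γ-scenario set is not convex, and for $k\ge1$ passing to its convex hull changes the rrKP.

The successors [1, 5] of [6] develop formulations and exact algorithms. We are not aware of a sharp probabilistic guarantee for the rrKP. Applying the argument of [4] after a fixed recovery action gives the protection level $\Gamma-k$ (Lemma 1), and we take this as the baseline.

Throughout, $X=\{1,\dots,n\}$ is the set of packed items, $c$ is the capacity, and $1\le\Gamma\le n$ and $0\le k<n$ are integers. Item $i$ has nominal weight $\underline w_i$ and deviation $\hat w_i$, with $0<\hat w_i\le\underline w_i$. The last inequality only keeps the weights nonnegative: adding $t$ to all weights and $(n-k)t$ to $c$ changes nothing. We write $d=\max_i\hat w_i$.

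For $w\in\mathbb R^n_{\ge0}$, let $\operatorname{load}(w)$ be the sum of the $n-k$ smallest entries, and let $N_w(s)=|\{i:w_i>s\}|$. Since $N_w$ is nonincreasing,

$$\operatorname{load}(w)=\int_0^\infty (N_w(s)-k)^+\,ds=\max_{u\ge0}A_u(w),\tag{1}$$

where

$$A_u(w)=\int_0^u(N_w(s)-k)\,ds=\sum_i\min\{w_i,u\}-ku .$$

This is the threshold representation behind the formulation in [6]. For $S\subseteq X$, the vector $w^S$ has entries $\underline w_i+\hat w_i$ on $S$ and $\underline w_i$ elsewhere. The set $X$ is *feasible* for the rrKP if $\operatorname{load}(w^S)\le c$ whenever $|S|\le\Gamma$.

**Definition 1 (Failure probability).** A random vector $W$ is *admissible* if its entries are independent, $\mathbb EW_i=\underline w_i$, and $|W_i-\underline w_i|\le\hat w_i$. We set

$$\operatorname{fail}(X)=\sup\{\Pr[\operatorname{load}(W)>c] : W\text{ admissible}\}.$$

The *spread* of $X$ is its largest deviation divided by its Γ-th largest deviation. For $D\ge1$, let $F=F(n,\Gamma,k,D)$ be the supremum of $\operatorname{fail}(X)$ over all instances in which $X$ is feasible and has spread at most $D$.

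The spread is at most $\max_i\hat w_i/\min_i\hat w_i$, and it does not involve the nominal weights. Let $\bar\Phi$ be the standard normal upper tail. For $k<\Gamma$, define the *effective budget*

$$\Gamma_k=\begin{cases}\Gamma&\text{if }k\le\Gamma/2,\\ 2\sqrt{k(\Gamma-k)}&\text{if }k\ge\Gamma/2.\end{cases}$$

The letter $C$ denotes absolute constants.

**Theorem 1.** *If $k\ge\Gamma$, then $F=1$. If $k<\Gamma$ and $\eta=D/(\Gamma-k)$, the following hold.*

*(a)* $\displaystyle\Big|F-\bar\Phi\Big(\frac{\Gamma_k}{\sqrt n}\Big)\Big|\le C\eta^{1/4}$.

*(b) If $\eta\le1/14$, then* $\displaystyle F\le\exp\Big(-\frac{(1-14\eta)^2\,\Gamma_k^2}{2n+30D\Gamma}\Big)$.

*(c)* $\displaystyle\Big|F-\bar\Phi\Big(\frac{\Gamma-k}{\sqrt{n-k}}\Big)\Big|\le(\Gamma-k)^{-2/3}+\frac kD$.

Thus (a) determines $F$ for small spread and (c) for large spread. For very small failure probabilities, the exponents are sharp as well, and the two cases are separated at spread $n/\Gamma$.

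**Corollary 1.** *Let $n\to\infty$ with $\Gamma/\sqrt n\to\infty$, $\Gamma/n\to0$, and $\limsup k/\Gamma<1$. Then*

$$-\ln F\sim\begin{cases}\Gamma_k^2/2n&\text{if }D\Gamma/n\to0,\\ (\Gamma-k)^2/2n&\text{if }D\Gamma/n\to\infty.\end{cases}$$

We use the normal approximation in the following form. Let $Z_i$ be independent and centered, with $|Z_i|\le b$ and total variance $\sigma^2$. For $t>0$,

$$\Big|\Pr\Big[\sum_iZ_i>t\Big]-\bar\Phi(t/\sigma)\Big|\le(b/t)^{2/3}.\tag{2}$$

Indeed, the Berry–Esseen theorem [11] bounds the left side by $0.56\sum_i\mathbb E|Z_i|^3/\sigma^3\le b/\sigma$. Chebyshev's inequality bounds it by $\sigma^2/t^2$. The geometric mean of these bounds with weights $2/3$ and $1/3$ gives (2). For $\sigma=0$, we read $\bar\Phi(\infty)=0$.

## 3 Lower Bounds

Recovery is effective against a few high peaks, and these are all that a Γ-scenario contains. The first example instead lets many users exceed their average by a moderate amount.

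*Example 1.* Let $\underline w_i=\hat w_i=1$ for all $i$, and let $c=n-k+(\Gamma-k)^+$. Then $X$ is feasible and has spread 1. For $0<\delta\le1$, let $W_i=1+\delta$ with probability $1/(1+\delta)$, and $W_i=0$ otherwise. This vector is admissible, each entry has variance $\delta$, and

$$\operatorname{load}(W)\ge\sum_iW_i-k(1+\delta).$$

If $k\ge\Gamma$, recovery fails whenever all entries equal $1+\delta$. Letting $\delta\to0$ gives $F=1$.

If $k<\Gamma$, recovery fails whenever $\sum_i(W_i-1)>\Gamma-k+k\delta$. Choose $\delta=1$ for $k\le\Gamma/2$, and $\delta=(\Gamma-k)/k$ otherwise. In both cases $\Gamma-k+k\delta=\Gamma_k\sqrt\delta$. By (2),

$$F\ge\Pr\Big[\sum_i(W_i-1)>\Gamma_k\sqrt\delta\Big]\ge\bar\Phi(\Gamma_k/\sqrt n)-(\Gamma-k)^{-2/3}.\tag{3}$$

The failures at $k=\Gamma$ are not confined to tiny overloads. Take $\delta=j/k$ with $1\le j\le k$. By (2), the capacity is exceeded by more than $j$ with probability at least $\bar\Phi(2\sqrt{jk/n})-(2j)^{-2/3}$. This tends to $1/2$ if $j\to\infty$ and $jk=o(n)$.

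In the second example, a few users with a wide range use up the whole recovery action.

*Example 2.* Let $k<\Gamma$, and let all nominal weights be $D$. There are $k$ *wide* items with deviation $D$ and $n-k$ *narrow* items with deviation 1. Set $c=(n-k)D+\Gamma-k$.

In any scenario, we remove $k$ items, taking deviating wide items first and deviating narrow items next. At most $\Gamma-k$ deviating items remain, and they are narrow. Hence $X$ is feasible. Its spread is at most $D$.

Let a wide item weigh $D+1$ with probability $D/(D+1)$, and 0 otherwise. Let a narrow item weigh $D\pm1$ with equal probability. With probability at least $e^{-k/D}$, all wide items weigh $D+1$, and then removing them is optimal. Writing $R_m$ for a sum of $m$ independent uniform signs, we obtain

$$F\ge e^{-k/D}\,\Pr[R_{n-k}>\Gamma-k].\tag{4}$$

Example 2 is matched by a recovery action that is fixed in advance. The next proof is the argument of [4], applied to the items that this action keeps. We call $r=c-\operatorname{load}(\underline w)$ the *reserve* of $X$.

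**Lemma 1.** *Let $X$ be feasible, let $k<\Gamma$, and let $\xi$ be the Γ-th largest deviation. Then $r\ge(\Gamma-k)\xi$ and*

$$\operatorname{fail}(X)\le\min\Big\{\exp\Big(-\frac{(\Gamma-k)^2}{2(n-k)}\Big),\ \bar\Phi\Big(\frac{\Gamma-k}{\sqrt{n-k}}\Big)+(\Gamma-k)^{-2/3}\Big\}.$$

*Proof.* Let $S$ consist of Γ items with the largest deviations, and let $X'$ consist of $n-k$ items that are lightest under $w^S$. Since $|S\cap X'|\ge\Gamma-k$,

$$c\ge\sum_{i\in X'}w_i^S\ge\sum_{i\in X'}\underline w_i+(\Gamma-k)\xi+\sum_{i\in X'}(\hat w_i-\xi)^+ .$$

This gives the bound on $r$. Put $Z_i=\min\{1,\xi/\hat w_i\}(W_i-\underline w_i)$. Then $|Z_i|\le\xi$ and $W_i\le\underline w_i+Z_i+(\hat w_i-\xi)^+$. A failure therefore implies $\sum_{i\in X'}Z_i>(\Gamma-k)\xi$. Now apply Hoeffding's inequality and (2). ∎

Lemma 1, (4), and (2) prove Theorem 1(c).

*Remark.* The losses in both examples require skewed distributions. To see this, suppose that each $W_i$ is symmetric about $\underline w_i$, and condition on all $|W_i-\underline w_i|$. If two sign patterns share at most Γ plus signs, the midpoint of their weight vectors is dominated by a Γ-scenario. The load is concave and monotone, so for feasible $X$ the two patterns cannot both fail.

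Katona's theorem [10] states that a family of subsets of $X$ in which any two members share more than Γ elements has density at most $\max_{m\in\{n-1,n\}}\Pr[R_m>\Gamma]$. This bounds the failure probability under symmetry for every $k$. For sums without removals, this use of Katona's theorem appears in [7].

## 4 A Matching Upper Bound

It remains to show that Example 1 is the worst case for small spread. We first determine the failure probability of an individual set $X$, whether it is feasible or not. For $u\ge0$, define

$$\delta_i(u)=\min\{\hat w_i,(u-\underline w_i)^+\},\qquad T(u)=c-A_u(\underline w),\qquad V(u)=\sum_i\hat w_i\,\delta_i(u).$$

Here $T(u)\ge r$ is the slack at threshold $u$. For $\underline w_i<u$, the term $\hat w_i\delta_i(u)$ is the largest variance that $W_i$ can have without exceeding $u$. If $r>0$, the *safety index*

$$z=\inf\{T(u)/\sqrt{V(u)} : u\ge0,\ V(u)>0\}$$

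is positive and finite.

**Theorem 2.** *Let $X$ have reserve $r>0$, and let $\varepsilon=d/r$.*

*(a)* $|\operatorname{fail}(X)-\bar\Phi(z)|\le C\varepsilon^{1/4}$.

*(b) If $\varepsilon\le1/14$, then $\operatorname{fail}(X)\le\exp\big(-\tfrac12(1-14\varepsilon)^2\min\{z^2,2/\varepsilon\}\big)$.*

The difficulty is that the maximizing threshold in (1) is random. For (a), we show that one fixed threshold is nearly optimal. Approximating a trimmed sum by a truncated one is classical for identically distributed variables, see e.g. [8]. Here the error must be bounded uniformly over all admissible vectors.

*Proof of Theorem 2(a).* We may assume $\varepsilon\le1/16$.

*Lower bound.* Fix $u$ with $V(u)>0$. If $\underline w_i<u$, let $W_i$ take the values $\underline w_i-\hat w_i$ and $\underline w_i+\delta_i(u)$, with mean $\underline w_i$. Otherwise, let $W_i=\underline w_i$. Then $A_u(W)=A_u(\underline w)+\sum_i(W_i-\underline w_i)$, and the sum has variance $V(u)$. By (1) and (2),

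$$\operatorname{fail}(X)\ge\bar\Phi\big(T(u)/\sqrt{V(u)}\big)-\varepsilon^{2/3}.$$

Now take the supremum over $u$.

*Choice of a threshold.* For the upper bound, fix an admissible $W$, and number the items so that $\underline w_1\ge\dots\ge\underline w_n$. The counts

$$P_s=|\{i>k:W_i>s\}|,\qquad Q_s=|\{i\le k:W_i\le s\}|$$

are independent, and $N_W(s)-k=P_s-Q_s$. Their means $\alpha(s)$ and $\beta(s)$ are nonincreasing and nondecreasing, respectively. Each count has variance at most its mean. Set

$$u=\inf\{s\ge0:\alpha(s)\le\beta(s)\},\qquad M=\int_0^\infty\min\{\alpha,\beta\}\,ds=\int_0^u\beta\,ds+\int_u^\infty\alpha\,ds .$$

Since $\int_0^\infty\alpha\,ds=\operatorname{load}(\underline w)$, we have $\mathbb EA_u(W)=\operatorname{load}(\underline w)-M$. Hence

$$t:=c-\mathbb EA_u(W)=r+M,$$

and in particular $d\le\varepsilon t$.

*Error of the threshold.* By (1),

$$\Delta:=\operatorname{load}(W)-A_u(W)=\int_0^u(Q_s-P_s)^+ds+\int_u^\infty(P_s-Q_s)^+ds .$$

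If $0<\alpha\le\beta$ at $s$, then $P_s-(\alpha/\beta)Q_s$ is centered, has variance at most $2\alpha$, and is at least $P_s-Q_s$. The expected positive part of a centered variable is at most half its standard deviation. Thus $\mathbb E(P_s-Q_s)^+\le\sqrt{\alpha/2}$, which also holds for $\alpha=0$. For $s<u$, the same argument applies with the two counts exchanged.

Moreover, $\alpha(s)=0$ for $s>\underline w_{k+1}+d$, and $\beta(s)=0$ for $s<\underline w_{k+1}-d$. The Cauchy–Schwarz inequality on the remaining interval gives

$$\mathbb E\Delta\le\int_0^\infty\sqrt{\min\{\alpha,\beta\}/2}\,ds\le\sqrt{dM}\le\sqrt\varepsilon\,t.\tag{5}$$

*Variance at the threshold.* The variable $Z_i=\min\{W_i,u\}-\min\{\underline w_i,u\}$ lies in $[-\hat w_i,\delta_i(u)]$. By Jensen's inequality, $e_i:=-\mathbb EZ_i\ge0$. Also $t=T(u)+\sum_ie_i$. Taking expectations in $(Z_i+\hat w_i)(\delta_i(u)-Z_i)\ge0$ yields $\mathbb EZ_i^2\le\hat w_i\delta_i(u)+de_i$. Therefore

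$$\operatorname{Var}A_u(W)\le V(u)+dt\le(z^{-2}+\varepsilon)\,t^2 .$$

*Conclusion.* Let $\theta=\varepsilon^{1/4}\le1/2$. A failure requires $\Delta>\theta t$ or $\sum_i(Z_i+e_i)>(1-\theta)t$. By (5), Markov's inequality, and (2) with $b=2d$, its probability is at most

$$\theta+\bar\Phi\Big(\frac{1-\theta}{\sqrt{z^{-2}+\varepsilon}}\Big)+(4\varepsilon)^{2/3}.$$

We have $\bar\Phi((1-\theta)y)\le\bar\Phi(y)+C\theta$ for all $y\ge0$. Furthermore, $y\mapsto\bar\Phi(1/y)$ is increasing and Lipschitz on $(0,\infty)$. So the middle term is at most $\bar\Phi(z)+C\theta$. ∎

For (b), we replace the random items by deterministic ones, one at a time. The next lemma bounds the cost of a single replacement.

**Lemma 2.** *Let $Y$ have mean $a$ and values in $[a-b,a+b]$. Let $f$ be concave, nondecreasing, and Lipschitz on this interval. For $\lambda\ge0$,*

$$\mathbb Ee^{\lambda f(Y)}\le\exp\Big(\lambda f(a)+\frac{\lambda^2b}{2}\int_a^{a+b}f'(s)^2\,ds\Big).$$

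*Proof.* The law of $Y-a$ is a mixture of centered laws with at most two atoms, and the constant case is trivial. So assume $Y-a\in\{-\ell,\delta\}$ with $0<\ell,\delta\le b$. Let $\mu=(f(a+\delta)-f(a))/\delta\ge0$. By concavity, $f(Y)\le f(a)+\mu(Y-a)$.

Let $Z$ be the centered variable with values $-b$ and $\delta$. By convexity, $\mathbb Ee^{\tau(Y-a)}\le\mathbb Ee^{\tau Z}$. The second derivative of $\ln\mathbb Ee^{\tau Z}$ is $(b+\delta)^2q(1-q)$, where $q$ is the tilted probability of the value $\delta$. For $\tau\ge0$, we have $q\ge b/(b+\delta)\ge1/2$, so this derivative is at most $b\delta$. Hence $\mathbb Ee^{\tau Z}\le\exp(\tau^2b\delta/2)$.

Take $\tau=\lambda\mu$. By the Cauchy–Schwarz inequality, $\mu^2\delta\le\int_a^{a+\delta}f'(s)^2ds$, and the claim follows. ∎

*Proof of Theorem 2(b).* *Smoothing.* The function $\psi(y)=\log_2(1+2^y)$ is increasing and convex, and $\psi(y)-y^+=\log_2(1+2^{-|y|})$. Since $\psi'(y)=1/(1+2^{-y})$ and $(1+2^{-y-1})^2\ge1+2^{-y}$,

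$$(\psi(y+1)-\psi(y))^2\le\psi'(y+1)^2\le\psi'(y).\tag{6}$$

Let $\Omega=\bigcup_i[\underline w_i-\hat w_i,\underline w_i+\hat w_i]$. For a nonincreasing step function $H$ on $[0,\infty)$ with bounded support, put

$$\Psi(H)=\int_\Omega\psi(H(s)-k)\,ds+\int_{[0,\infty)\setminus\Omega}(H(s)-k)^+ds .$$

By (1), $\operatorname{load}(W)\le\Psi(N_W)$.

*Replacement.* Fix $0\le\lambda\le2/d$, and let $\pi_i=\lambda\hat w_i/2\le1$. In $N_W(s)=\sum_i\mathbf 1[s<W_i]$, we successively replace the $i$-th summand by the nonincreasing function

$$h_i(s)=\mathbf 1[s<\underline w_i]+\pi_i\,\mathbf 1[\underline w_i\le s<\underline w_i+\hat w_i].$$

We claim that no replacement decreases $\mathbb Ee^{\lambda\Psi}$. Condition on the sum $K$ of the other summands. On the range of $W_i$, the function $f(w)=\Psi(K+\mathbf 1[\,\cdot<w])$ has, almost everywhere, the derivative

$$f'(s)=\psi(K(s)-k+1)-\psi(K(s)-k).$$

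This lies in $[0,1]$ and is nonincreasing, so Lemma 2 applies. By (6) and the convexity of $\psi$,

$$f(\underline w_i)+\pi_i\int_{\underline w_i}^{\underline w_i+\hat w_i}f'^2\,ds\ \le\ f(\underline w_i)+\int_{\underline w_i}^{\underline w_i+\hat w_i}\big(\psi(K-k+\pi_i)-\psi(K-k)\big)\,ds\ =\ \Psi(K+h_i).$$

This proves the claim. With $H=\sum_ih_i$, we obtain

$$\mathbb Ee^{\lambda\operatorname{load}(W)}\le e^{\lambda\Psi(H)}.\tag{7}$$

*Cost of smoothing.* For $j\in\mathbb Z$, the set $J=\{s:j\le H(s)-k<j+1\}$ is an interval. Suppose that it is nonempty. The function $H$ drops by at least 1 between any point below $\underline w_i$ and any point above $\underline w_i+\hat w_i$. Hence each item satisfies $\underline w_i\le\inf J$ or $\underline w_i+\hat w_i\ge\sup J$.

It follows that every point of $J\cap\Omega$ lies within $d$ of the left end of $J$ or within $2d$ of its right end. So $J\cap\Omega$ has measure at most $3d$. Since $\prod_{j\ge0}(1+2^{-j})\le\frac{15}4e^{1/4}<5$,

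$$\Psi(H)-\int_0^\infty(H-k)^+ds\le6d\sum_{j\ge0}\log_2(1+2^{-j})\le14d.\tag{8}$$

*Choice of $\lambda$.* Let $\bar u=\max_i(\underline w_i+\hat w_i)$. The function

$$u\mapsto\int_0^u(H-k)\,ds=c-T(u)+\tfrac\lambda2V(u)$$

is concave, and its maximum over $[0,\bar u]$ equals $\int_0^\infty(H-k)^+ds$. By (7), (8), and Markov's inequality,

$$\Pr[\operatorname{load}(W)>c]\le\exp\Big(-\min_{0\le u\le\bar u}G(\lambda,u)\Big),\qquad G(\lambda,u)=\lambda(T(u)-14d)-\tfrac{\lambda^2}2V(u).$$

On $[0,2/d]\times[0,\bar u]$, the function $G$ is continuous, concave in $\lambda$, and convex in $u$. The minimax theorem [12] gives $\max_\lambda\min_uG=\min_u\max_\lambda G$.

Put $\zeta^2=\min\{z^2,2/\varepsilon\}$ and $\vartheta=1-14\varepsilon$. For given $u$, choose $\lambda=\vartheta\zeta^2/T(u)$, which is at most $2/(\varepsilon r)=2/d$. From $T(u)-14d\ge\vartheta T(u)$ and $V(u)\le T(u)^2/\zeta^2$, we get $G(\lambda,u)\ge\vartheta^2\zeta^2/2$. ∎

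The last step is deterministic. It shows that feasibility for the rrKP forces a large safety index, whatever the nominal weights are.

**Lemma 3.** *If $X$ is feasible and $k<\Gamma$, then for all $u\ge0$,*

$$V(u)\le\frac{n+3\Gamma}{\Gamma_k^2}\,T(u)^2+3d\,T(u).$$

*Proof.* We fix $u$ and omit it from the notation. Only the items in $I=\{i:\underline w_i<u\}$ contribute to $V$. For $i\in I$, let $o_i=\hat w_i-\delta_i$, which is the amount by which the peak weight exceeds $u$.

Let $S\subseteq I$ with $|S|\le\Gamma$, and let $0\le\tau\le o_i$ for all $i\in S$. Then $\min\{w_i^S,u+\tau\}=\underline w_i+\delta_i+\tau$ on $S$. Hence $A_{u+\tau}(w^S)\le c$ implies

$$\sum_{i\in S}\delta_i+(|S|-k)\tau\le T.\tag{9}$$

Put $y_i=\Gamma\delta_i+(\Gamma-k)o_i=k\delta_i+(\Gamma-k)\hat w_i$ and $m=\max\{k,\Gamma/2\}$. Since $\delta_i\le\hat w_i$ and $\Gamma_k=2\sqrt{m(\Gamma-m)}$,

$$y_i\ge m\delta_i+(\Gamma-m)\hat w_i\ge\Gamma_k\sqrt{\hat w_i\delta_i}.\tag{10}$$

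We set aside three subsets of $I$. The first consists of Γ items with the largest $\delta_i$, and the second of Γ items with the largest $o_i$. If $|I|<\Gamma$, both are all of $I$. By (9), every other item has $\delta_i\le T/\Gamma$ and $o_i\le T/(\Gamma-k)$, and thus $y_i\le2T$.

Among these other items, sort those with $y_i>T$ by $o_i$, and cut the list into blocks of Γ consecutive items. The incomplete last block, if there is one, is the third subset. By (9) with $\tau=0$, each of the three subsets contributes at most $dT$ to $V$.

Let $B$ be a complete block, and let $o^-$ and $o^+$ be its smallest and largest values of $o_i$. Inequality (9) with $S=B$ and $\tau=o^-$ gives

$$\sum_{i\in B}(y_i-T)\le\Gamma(\Gamma-k)(o^+-o^-).$$

The intervals $[o^-,o^+]$ have disjoint interiors and lie in $[0,T/(\Gamma-k)]$. Thus $\sum(y_i-T)^+\le\Gamma T$, where the sum runs over the items of $I$ that were not set aside. For these items, $y_i^2\le T^2+3T(y_i-T)^+$, so $\sum y_i^2\le(n+3\Gamma)T^2$. Now apply (10). ∎

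*Proof of Theorem 1.* The case $k\ge\Gamma$ and part (c) were settled in Section 3, and the lower bound in (a) follows from (3).

Let $X$ be feasible with spread at most $D$. Lemma 1 gives $r>0$ and $\varepsilon\le\eta$. Lemma 3 and $T(u)\ge r$ give

$$z^{-2}\le\frac{n+3\Gamma}{\Gamma_k^2}+3\eta .$$

Note that $\Gamma(\Gamma-k)\le\Gamma_k^2\le4\Gamma(\Gamma-k)$.

By the first of these inequalities, $z^{-2}\le n/\Gamma_k^2+6\eta$. Since $y\mapsto\bar\Phi(1/y)$ is increasing and Lipschitz, $\bar\Phi(z)\le\bar\Phi(\Gamma_k/\sqrt n)+C\sqrt\eta$. Theorem 2(a) now yields (a) for $\eta\le1$. For $\eta>1$, it is trivial.

By the second inequality, $\eta\le4D\Gamma/\Gamma_k^2$. Hence $\min\{z^2,2/\varepsilon\}\ge\Gamma_k^2/(n+15D\Gamma)$, and Theorem 2(b) yields (b). ∎

*Proof of Corollary 1.* If $D\Gamma/n\to0$, then $\eta\to0$, and Theorem 1(b) gives the upper bound on $F$. In the other case, Lemma 1 gives it.

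For the lower bounds, we use a standard consequence of Stirling's formula. Consider a binomial variable with $m$ trials and success probability bounded away from 0 and 1. If $y\to\infty$ and $y=o(\sqrt m)$, it exceeds its mean by more than $y$ standard deviations with probability $\exp(-(1+o(1))y^2/2)$. For $D\Gamma/n\to0$, apply this to the probability in (3), where $\delta$ is bounded away from 0. For $D\Gamma/n\to\infty$, apply it to (4), where $k/D=o(\Gamma^2/n)$. ∎

## 5 The Gain of Recovery at Equal Reliability

Theorem 1 tells a planner with comparable deviations how to adjust the budget. To keep the asymptotic guarantee of the robust model with budget Γ, no change is needed for $k\le\Gamma/2$. For larger $k$, the budget whose effective value is Γ equals

$$k+\frac{\Gamma^2}{4k}.$$

The baseline of Lemma 1 asks for $k+\Gamma$ instead.

Theorem 2 also shows which sets any model, based on scenarios or not, may accept at a given reliability. Let $N$ be the set of all available items, and let $x$ be the incidence vector of $X\subseteq N$. As in [6], let $U$ consist of 0 and all nominal and peak weights.

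**Corollary 2.** *Let $\gamma>0$. Let $X$ have more than $k$ items, positive reserve, and $\varepsilon=d/r\le2/\gamma^2$. If there is a $\lambda>0$ with*

$$\sum_{i\in N}\Big(\min\{\underline w_i,u\}+\frac\lambda2\hat w_i\delta_i(u)\Big)x_i\le c+ku-\frac{\gamma^2}{2\lambda}\qquad\forall u\in U,\tag{11}$$

*then $\operatorname{fail}(X)\le\bar\Phi(\gamma)+C\varepsilon^{1/4}$. Otherwise, $\operatorname{fail}(X)\ge\bar\Phi(\gamma)-C\varepsilon^{1/4}$.*

*Proof.* By Theorem 2(a), it suffices to show that such a $\lambda$ exists if and only if $z\ge\gamma$.

Both sides of (11) are linear in $u$ between consecutive points of $U$. For $u\ge\bar u$, the left side is constant and the right side is nondecreasing. So (11) is equivalent to $T(u)\ge\lambda V(u)/2+\gamma^2/(2\lambda)$ on $[0,\bar u]$, and also to this inequality on $[0,\infty)$. It implies $T(u)\ge\gamma\sqrt{V(u)}$, and hence $z\ge\gamma$.

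Conversely, let $z\ge\gamma$. Repeat the last step of the proof of Theorem 2(b) without the term $14d$, using $\vartheta=1$ and $\zeta=\gamma$. This gives a $\lambda$ with $\lambda T(u)-\lambda^2V(u)/2\ge\gamma^2/2$ on $[0,\bar u]$. Such a $\lambda$ is positive and satisfies (11). ∎

For fixed $\lambda$, the system (11) has at most $2|N|+1$ linear inequalities and no auxiliary variables.

For identical users, the best possible gain has a closed form. Let $\underline w_i=\hat w_i=1$, with unit profits, integer capacity $c\ge2\Gamma$, and an unlimited supply of items. The robust model packs $c-\Gamma$ items, and the rrKP with the same Γ packs $k+\min\{k,\Gamma\}$ more. If $c\to\infty$ and $\Gamma/\sqrt c\to\gamma>0$, the failure probability of the robust solution without recovery tends to $\bar\Phi(\gamma)$, by Theorem 2(a).

**Corollary 3.** *In this setting, let $c\to\infty$, $\Gamma/\sqrt c\to\gamma>0$, and $k/\sqrt c\to\kappa\in[0,\infty)$. The largest set with failure probability at most $\bar\Phi(\gamma)$ has $c-\Gamma+g+o(\sqrt c)$ items, where*

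$$g=\begin{cases}2k&\text{if }k\le\Gamma/2,\\ k+\Gamma-\Gamma^2/(4k)&\text{if }k\ge\Gamma/2.\end{cases}$$

*Proof.* A set of $n=c+k-r$ items has reserve $r$. If $r/\sqrt c\to\rho\in(0,\infty)$, then $\varepsilon\to0$ and

$$z=\min_{0<\delta\le1}\frac{r+k\delta}{\sqrt{n\delta}}\ \longrightarrow\ \begin{cases}\rho+\kappa&\text{if }\rho\ge\kappa,\\ 2\sqrt{\kappa\rho}&\text{if }\rho\le\kappa.\end{cases}$$

This limit is continuous and strictly increasing in $\rho$. It equals $\gamma$ at $\rho=\gamma-\kappa$ if $\kappa\le\gamma/2$, and at $\rho=\gamma^2/(4\kappa)$ otherwise. Adding an item never lowers the failure probability, so Theorem 2(a) completes the proof. ∎

**Table 1** Additional identical users admitted through recovery, in units of Γ, in the limit of Corollary 3.

| $k/\Gamma$ | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|
| rrKP with unchanged budget Γ | 1/2 | 1 | 3/2 | 2 |
| best possible at equal reliability | 1/2 | 1 | 17/12 | 7/4 |
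| rrKP with budget $\Gamma+k$ | 1/4 | 1/2 | 3/4 | 1 |

For these users and $k\le\Gamma/2$, no equally reliable model improves asymptotically on the gain of the rrKP. At $k=\Gamma$, the optimal rrKP solution has worst-case failure probability 1. Giving up one eighth of its gain restores the original reliability, and no smaller fraction does.

## 6 Concluding Remarks

We determined the asymptotic worst-case failure probability of the rrKP with Γ-scenarios, for independent weights of known mean and range. For small spread, the effective budget is Γ up to $k=\Gamma/2$ and $2\sqrt{k(\Gamma-k)}$ from there to $k=\Gamma$. For large spread, it is $\Gamma-k$.

Two cases remain open: the transition at spread of order $n/\Gamma$, and the exact exponent when Γ is proportional to $n$. Our error terms are also too large to certify instances with about a hundred items. Better constants would allow Theorem 2 to be applied directly to planning data of that size.
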